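\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the Hardness of Approximate Critical Points: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Ahmadi and Hall. Consider an $n$-variate cubic polynomial with rational coefficients $c_\alpha$ and a critical point in $\{-1,0,1\}^n$. The theorem states that, for any fixed $\eta>0$, a pseudo-polynomial-time method for reaching gradient norm $(\max_\alpha|c_\alpha|)\,n^{1/2-\eta}$ would imply P $=$ NP. Our proof is a direct reduction from set splitting. It has no integrality constraints and no rounding estimates, and its hard instances are multilinear with coefficients in $\{0,1\}$. A variant of the construction gives the exact threshold: the origin always has gradient norm at most $(\max_\alpha|c_\alpha|)\sqrt n$, and finding a point strictly below this bound is NP-hard.
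\end{abstract}

\section{Introduction}\label{sec:intro}

The zeros of the gradient of a differentiable function are called its \emph{critical points}. Most methods of nonconvex optimization aim for such a point and stop once the gradient is small. It is therefore natural to ask how small a gradient an efficient algorithm can guarantee.

For quadratic polynomials the question is one of linear algebra. For cubic polynomials, \citet[Theorem~2.1]{az} proved that testing for the existence of a critical point is strongly NP-hard. \citet[Theorem~5]{ah} then proved that even very coarse approximation is hard, and that it stays hard when there is a critical point with entries in $\{-1,0,1\}$. Their argument is substantially longer than the one for the exact problem. The purpose of this paper is to show that, with a suitable encoding, the approximate problem takes hardly more work than the exact one.

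\subsection{Outline, contributions, and related literature}

Section~\ref{sec:prelim} fixes the terminology. In Section~\ref{subsec:main}, we prove the theorem of Ahmadi and Hall in full (Theorem~\ref{thm:main}). The proof rests on one observation: if real numbers $a,b,c$ satisfy $ab+ac+bc<0$, then two of them have opposite signs. In Section~\ref{subsec:sharp}, which is not needed for Theorem~\ref{thm:main}, we use the same observation to close the gap between $n^{1/2-\eta}$ and $\sqrt n$ (Theorem~\ref{thm:sharp}). We do not revisit the results of \citet{ah} on bit size, lower bounded functions, or distance to a critical point.

The proof in \citep{ah} is the only earlier proof of Theorem~\ref{thm:main} that we know of. It encodes \textsc{Clique} by three families of equations: one fixes the size of the clique, one forces the variables to be $\pm1$, and one excludes nonadjacent pairs. Its technical core (Lemmas~9 and~10 there) shows that an approximate solution of this system rounds to an exact one. This takes a bound on the distance to $\{-1,1\}^m$, the Cauchy--Schwarz inequality, a parity argument, and a sign argument for the nonadjacent pairs. We use a single family of equations, for which a sign argument is all that is needed.

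Several ingredients of our proof are borrowed. The passage from quadratic equations to a cubic polynomial, with one multiplier per equation, comes from \citet{az}. Repeating the multipliers to amplify the gradient, and decoding by signs, both come from \citet{ah}. On $\{-1,1\}^3$, the form $ab+ac+bc$ is the usual way to express a not-all-equal constraint, familiar from semidefinite relaxations; see, e.g., \citep{zwick}. Set splitting has also served before as a source of hardness for problems over the reals, notably in \citep{br}. Our contribution to Theorem~\ref{thm:main} is to notice that this form makes the constraints $x_i^2=1$ unnecessary, and with them the rounding analysis. To our knowledge, Theorem~\ref{thm:sharp} is new.

\section{Preliminaries}\label{sec:prelim}

We write $\nabla f$ for the gradient of $f$ and $\|\cdot\|$ for the Euclidean norm.

\begin{definition}[Exact and approximate critical points]
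For a differentiable $f:\mathbb R^n\to\mathbb R$ and $\epsilon>0$, we call $x\in\mathbb R^n$ a \emph{critical point} if $\nabla f(x)=0$, and an \emph{$\epsilon$-approximate critical point} if $\|\nabla f(x)\|\le\epsilon$.
\end{definition}

Algorithms are Turing machines. They receive a polynomial as the list of its rational coefficients and return a rational point. As in \citep{ah}, \emph{pseudo-polynomial time} means time polynomial in the number of coefficients and in the largest absolute value of their numerators and denominators. This includes polynomial time.

\begin{definition}[\textsc{Set Splitting}]
An instance is a nonempty family $E$ of three-element subsets of $\{1,\dots,m\}$. A set $S\subseteq\{1,\dots,m\}$ \emph{splits} $E$ if every $e\in E$ has an element in $S$ and an element outside $S$. The question is whether such a set exists.
\end{definition}

This classical problem, also known as 2-colorability of 3-uniform hypergraphs or positive not-all-equal 3-SAT, is NP-complete \citep{lovasz,schaefer}; see \citep{ddd} for a recent account. This is the only outside result we use. In particular, we need no hardness-of-approximation result.

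For $e=\{i,j,k\}\in E$ and $x\in\mathbb R^m$, we write
\[
q_e(x)=x_ix_j+x_ix_k+x_jx_k .
\]

\section{Complexity of Approximating Critical Points of Cubic Polynomials}

\subsection{Complexity of reaching gradient norm $n^{1/2-\eta}$}\label{subsec:main}

We begin with the main result, which is Theorem~5 of \citep{ah}.

\begin{theorem}[Ahmadi and Hall]\label{thm:main}
Let $\eta>0$ be fixed. Unless $\mathrm P=\mathrm{NP}$, no pseudo-polynomial-time algorithm $\mathcal A$ behaves as follows on $n$-variate cubic polynomials $p$ with coefficients $\{c_\alpha\}$:
\begin{enumerate}[(i)]
\item if some point of $\{-1,0,1\}^n$ is critical for $p$, the output of $\mathcal A$ is a $\big(\max_\alpha|c_\alpha|\cdot n^{1/2-\eta}\big)$-approximate critical point of $p$;
\item otherwise, the output may be any point.
\end{enumerate}
\end{theorem}

\begin{proof}
We use $\mathcal A$ to decide \textsc{Set Splitting}. Given an instance $E$ on $\{1,\dots,m\}$, let $s=m+|E|$ and $K=s^{\lceil1/\eta\rceil}$, and form the cubic polynomial
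\begin{equation}\label{eq:p}
p(x,w)=\sum_{e\in E}\sum_{\ell=1}^K w_{e,\ell}\,\big(1+q_e(x)\big)
\end{equation}
in $n=m+K|E|$ variables. All its nonzero coefficients equal $1$, and $n$ is polynomial in $s$. Hence, in polynomial time, we can run $\mathcal A$ on $p$, obtain a point $(\bar x,\bar w)$, and test whether $\bar S=\{i:\bar x_i>0\}$ splits $E$. It suffices to show that if some set splits $E$, then $\bar S$ does.

Suppose that $S$ splits $E$. Let $x_i^*=1$ for $i\in S$ and $x_i^*=-1$ otherwise. In each triple one pair agrees and two pairs disagree, so $q_e(x^*)=-1$. The derivatives of $p$ in $w$ thus vanish when $x=x^*$, and those in $x$ vanish when $w=0$. So $(x^*,0)\in\{-1,0,1\}^n$ is a critical point, and guarantee (i) applies.

For each $e\in E$, the $K$ derivatives $\partial p/\partial w_{e,\ell}$ all equal $1+q_e(x)$. Since $K\le n\le sK$ and $K^{\eta}\ge s$, we get
\begin{equation}\label{eq:key}
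K\big(1+q_e(\bar x)\big)^2\;\le\;\|\nabla p(\bar x,\bar w)\|^2\;\le\;\frac{n}{n^{2\eta}}\;\le\;\frac{sK}{s^2}\;<\;K .
\end{equation}
Therefore $q_e(\bar x)<0$, and one of the three products in $q_e(\bar x)$ is negative. Its two factors have opposite signs, so $e$ has an element in $\bar S$ and an element outside $\bar S$. Hence $\bar S$ splits $E$.
\end{proof}

\subsubsection*{Discussion around Theorem~\ref{thm:main}.}

The point $\bar x$ may be far from $\{-1,1\}^m$, and the proof never needs it to be close. This is why no penalty terms or weights appear in \eqref{eq:p}. As a byproduct, the theorem holds already for multilinear cubic polynomials with coefficients in $\{0,1\}$.

The versions with an absolute tolerance $\tau$ \citep[Corollaries~11 and~12]{ah} follow by scaling, as they do there. Here $\tau=2^n$ for polynomial time, and $\tau$ is a fixed positive integer power of $n$ for pseudo-polynomial time. At a $\tau$-approximate critical point of $\tau p$ we have $\|\nabla p\|^2\le1<K$, which is all that \eqref{eq:key} requires.

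Finally, $\mathcal A$ need not even halt in case (ii). We may stop it when its time bound for case (i) runs out, and answer ``yes'' only if a splitting has been found. By this standard device, the theorem also covers the problem in which a critical point is promised to exist.

\subsection{Complexity of improving on the origin}\label{subsec:sharp}

The entries of $\nabla p(0)$ are coefficients of $p$, so $\|\nabla p(0)\|\le\max_\alpha|c_\alpha|\cdot\sqrt n$; see \citep[Remark~7]{ah}. The next theorem shows that this guarantee cannot be improved at all.

\begin{theorem}\label{thm:sharp}
Unless $\mathrm P=\mathrm{NP}$, no pseudo-polynomial-time algorithm $\mathcal A$ behaves as follows on $n$-variate cubic polynomials $p$ with coefficients $\{c_\alpha\}$:
\begin{enumerate}[(i)]
\item if some point of $\{-1,0,1\}^n$ is critical for $p$, the output $\bar v$ of $\mathcal A$ satisfies $\|\nabla p(\bar v)\|<\max_\alpha|c_\alpha|\cdot\sqrt n$;
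\item otherwise, the output may be any point.
\end{enumerate}
\end{theorem}

\begin{remark}
We replace the constant $1$ in \eqref{eq:p} by a variable $t$, and arrange that the gradient can be shorter than at the origin only if $t\neq0$. When no splitting exists, a heavily weighted copy of the equations makes $t\ne0$ cost more than it saves. Writing each variable as a signed average of many new ones keeps this weight from producing large coefficients.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $E$ be an instance of \textsc{Set Splitting} on $\{1,\dots,m\}$. Define
\[
h(t,x,w)=w_0\,(t-x_1^2)+\sum_{e\in E}w_e\,\big(t+q_e(x)\big),
\]
a polynomial in $d=m+|E|+2\ge6$ variables. Let $K=2d$ and $n=Kd$. For $v=(v^{(1)},\dots,v^{(K)})\in\mathbb R^n$, with blocks $v^{(\ell)}\in\mathbb R^d$, let $\sigma$ be the sum of all $n$ entries of $v$, and define the cubic polynomial
\begin{equation}\label{eq:p2}
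p(v)=(1-t^2)\,\sigma+n\,h(t,x,w),\qquad\text{where}\quad (t,x,w)=\frac1K\sum_{\ell=1}^K(-1)^\ell v^{(\ell)} .
\end{equation}
We make three claims:
\begin{enumerate}[(a)]
\item the coefficients of $p$ are integer multiples of $K^{-3}$, and $\max_\alpha|c_\alpha|=1$;
\item if some set splits $E$, then $p$ has a critical point in $\{-1,0,1\}^n$;
\item if no set splits $E$, then $\|\nabla p(v)\|^2\ge n$ for all $v\in\mathbb R^n$.
\end{enumerate}
These imply the theorem. By (a), we can expand $p$ and run $\mathcal A$ on it in time polynomial in $d$. By (b) and (c), the output satisfies $\|\nabla p(\bar v)\|^2<n$ exactly when some set splits $E$, and this inequality can be tested in polynomial time.

For (a), the first assertion is clear from \eqref{eq:p2}. The part of $p$ of degree at most one is $\sigma$, whose coefficients equal $1$. Each entry of $(t,x,w)$ is a linear form in its own $K$ variables, with coefficients $\pm1/K$. Distinct monomials of $h$ therefore expand into disjoint sets of monomials in $v$, with coefficients of magnitude at most $\max\{K^{-2},2K^{-3}\}=K^{-2}$. In the product $t\cdot t\cdot\sigma$, each monomial arises in at most six ways, each contributing $\pm K^{-2}$. So the coefficients of $p$ of degree two or three have magnitude at most $(n+6)/K^2=(2d^2+6)/(4d^2)<1$.

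For the other two claims, let $\mathbf 1\in\mathbb R^d$ be the all-ones vector. The chain rule gives
\begin{equation}\label{eq:grad}
\nabla_{v^{(\ell)}}p=(1-t^2)\,\mathbf 1+(-1)^\ell u,\qquad\text{where}\quad u=d\cdot\nabla h(t,x,w)-\frac{2t\sigma}{K}\,(1,0,\dots,0)^T .
\end{equation}

For (b), take $x^*\in\{-1,1\}^m$ with $q_e(x^*)=-1$ for all $e$, as in the proof of Theorem~\ref{thm:main}. Then $\nabla h(1,x^*,0)=0$. Set $v^{(\ell)}=(-1)^\ell(1,x^*,0)$. This gives $(t,x,w)=(1,x^*,0)$, and $\sigma=0$ because $K$ is even. By \eqref{eq:grad}, $\nabla p(v)=0$.

For (c), fix $v$. Some $e\in E$ has $q_e(x)\ge0$, since otherwise $\{i:x_i>0\}$ would split $E$. If $t\ge0$, then $\partial h/\partial w_e=t+q_e(x)\ge t$. If $t<0$, then $\partial h/\partial w_0=t-x_1^2\le t$. In both cases, one of the $w$-entries of $u$ has magnitude at least $d|t|$. We now sum the squared norms in \eqref{eq:grad} over $\ell$. The cross terms cancel because $K$ is even, and so
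\[
\|\nabla p(v)\|^2=n(1-t^2)^2+K\|u\|^2\ge n(1-2t^2)+nd\,t^2\ge n. \qedhere
\]
\end{proof}

\end{document}
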